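# A Short Proof of the Optimality of the Myopic Policy for Monotone Affine Restless Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the restless bandit of Mansourifard, Javidi and Krishnamachari, which has $n$ identical arms with states in $[s_0,s_{max}]$. An arm played in state $s$ earns $R(s)$ and is reset to $s_{max}$ with probability $p(s)$, and to $s_0$ otherwise. An arm that is not played moves to $\tau(s)$. Their theorem states that the myopic policy is optimal when $R$, $p$ and $\tau$ are increasing and affine, $\tau$ is a contraction, and the slope of $\tau$ obeys a further bound involving the discount factor. We give a short proof, based on one inequality that compares playing an arm now with playing it one step later. The proof estimates no value function and does not use the further bound, so it gives optimality for every discount factor in $[0,1]$.**

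## I. Introduction

In a restless multi-armed bandit (RMAB), a player repeatedly chooses among several arms, all of which keep evolving whether or not they are chosen [1]. The general problem is PSPACE-hard [2]. Much effort has therefore gone into finding classes in which the *myopic* policy, which takes the largest immediate reward, is optimal; see [3, Sec. 7] for a survey.

The basic example has identical, positively correlated two-state Markov chains as arms. In [4], Zhao, Krishnamachari and Liu showed that the myopic policy is then a round robin. Ahmad et al. [5] proved it optimal for any number of arms, and Ahmad and Liu [6] extended this to multiple plays. Related results cover reset processes [7], imperfect observations [8], and arms that always drop to the lowest priority when played [9].

In [10], Mansourifard, Javidi and Krishnamachari introduced the monotone affine class, in which the motion of the passive arms is not tied to that of the played arm. Their theorem gives optimality of the myopic policy under conditions C1–C3 of Section IV together with

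$$b_\tau\le \frac{1}{\beta\,\big(1+\beta\,(p(s_{max})-p(s_0))\big)}, \tag{$*$}$$

where $b_\tau$ is the slope of $\tau$ and $\beta$ is the discount factor. (Their abstract omits $(*)$, but their theorem assumes it and their proof uses it.) Their argument, the only one we know of for this class, is quantitative. It bounds the sensitivity of the value to each arm, splits the effect of exchanging two arms into several terms, and estimates each term. Condition $(*)$ makes the total nonnegative.

Our proof replaces all of these estimates by one comparison, inequality (10) below, and needs only C1–C3. Its framework is borrowed. Valuing an ordered list of arms, using that this value is affine in each entry, and exchanging neighbors come from [5]. Proving the exchange inequality jointly with an auxiliary one, by checking the entries $0$ and $1$, is the method of [6]; see also [7], [8]. What is new is inequality (10), along with the choice of coordinates that makes it available for the whole class.

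Section II states the problem, and Section III gives its dynamic program. Section IV contains the theorem and its proof. Section V concludes.

## II. Problem Formulation

There are $n$ arms, and arm $j$ has state $s_j(t)\in[s_0,s_{max}]$ at time $t=1,\dots,T$. We take $n\ge2$ and $s_0<s_{max}$, since otherwise there is nothing to decide. The arms share three functions on $[s_0,s_{max}]$:

- an expected reward $R$, with real values;
- a reset probability $p$, with values in $[0,1]$;
- a passive transition $\tau$, with values in $[s_0,s_{max}]$.

At each time the player sees the states, plays one arm $a$, and earns $R(s_a(t))$ in expectation. The states then become

$$s_j(t+1)=\begin{cases}s_{max}&\text{with probability } p(s_a(t)),\text{ if } j=a,\\ s_0&\text{with probability } 1-p(s_a(t)),\text{ if } j=a,\\ \tau(s_j(t))&\text{if } j\ne a.\end{cases}\tag{1}$$

Given $\beta\in[0,1]$ and an initial state $\bar s=(s_1,\dots,s_n)$, the player seeks a policy $\pi$ that maximizes

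$$E^\pi\Big[\sum_{t=1}^T\beta^{t-1}R(s_{\pi(t)}(t))\ \Big|\ \bar s(1)=\bar s\Big],\tag{2}$$

where $\pi(t)$ is the arm played at time $t$.

We write $\tau y$ for $\tau(y)$ and apply $\tau$ to vectors entry by entry. The vector $\bar s_{-a}$ is $\bar s$ with entry $a$ deleted. A vector is *sorted* if its entries are nonincreasing.

## III. Optimal Policy and the Myopic Policy

Let $V_t(\bar s)$ be the largest expected discounted reward obtainable from time $t$ on. The arms are identical, so $V_t$ is a symmetric function and we may list its arguments in any order. Dynamic programming gives $V_{T+1}=0$ and

$$V_t(\bar s)=\max_{a}V_{a,t}(\bar s),\tag{3}$$

$$V_{a,t}(\bar s)=R(s_a)+\beta p(s_a)V_{t+1}(s_{max},\tau\bar s_{-a})+\beta(1-p(s_a))V_{t+1}(\tau\bar s_{-a},s_0).\tag{4}$$

The myopic policy maximizes only the first term of (4). It plays an arm

$$a\in\arg\max_j R(s_j).\tag{5}$$

## IV. Optimality of Myopic Policy

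We use the three conditions of [10].

*C1:* $R$, $p$ and $\tau$ are nondecreasing.

*C2:* $R$, $p$ and $\tau$ are affine.

*C3:* The slope $b_\tau$ of $\tau$ is at most $1$.

If $R$ is constant, every policy is optimal. Otherwise (5) says to play an arm with the highest state.

Consider the following *list policy*. The arms are kept in a list and the first one is played. It stays first if it is reset to $s_{max}$, and goes to the back if it is reset to $s_0$. The value of this policy satisfies $W_{T+1}=0$ and

$$W_t(x,\bar u)=R(x)+\beta p(x)W_{t+1}(s_{max},\tau\bar u)+\beta(1-p(x))W_{t+1}(\tau\bar u,s_0).\tag{6}$$

This is the function $W_t$ of [10], with an index misprint in its equation (10) corrected. By C2 and induction, $W_t$ is affine in each entry separately. If $\bar u$ is sorted, then so are both lists on the right of (6). Hence the list policy, started from a sorted list, is myopic.

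**Theorem:** *Under C1–C3, the myopic policy is optimal for every horizon $T$ and every $\beta\in[0,1]$. More precisely, if $\bar s$ is sorted and $\bar s'$ is any rearrangement of $\bar s$, then for all $t\le T$,*

$$V_t(\bar s)=W_t(\bar s)\ge W_t(\bar s').\tag{7}$$

The theorem of [10] is the case in which $(*)$ holds and $\bar s'$ is obtained by exchanging $s_1$ and $s_i$.

*Proof:* Lemma 1 chooses coordinates, and Lemma 2 shows that sorting a list cannot lower its value. The theorem will then follow from (3).

**Lemma 1:** *It suffices to prove (7) when $R(s)=p(s)=s$. In that case $[s_0,s_{max}]\subseteq[0,1]$, and the affine extension of $\tau$ maps $[0,1]$ into itself.*

*Proof:* If $p$ is not constant, rename each state $s$ as $p(s)$. This preserves the order of the states and the slope of $\tau$, and it makes $p$ the identity. The reward becomes $c+c's$ with $c'\ge0$. The constant $c$ adds the same amount to the value of every policy and $c'$ only rescales, so we may take $R(s)=s$.

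A constant $p$ is a limit of strictly increasing affine functions with values in $[0,1]$. By (3), (4) and (6), $V_t$ and $W_t$ are continuous in the coefficients of $p$, so (7) passes to the limit.

Finally, $\tau$ is nondecreasing, and $\tau s_0\ge s_0$, $\tau s_{max}\le s_{max}$ and $b_\tau\le1$ give

$$\tau(0)=\tau s_0-b_\tau s_0\ge0,\qquad \tau(1)=\tau s_{max}+b_\tau(1-s_{max})\le1.\quad\blacksquare\tag{8}$$

From now on $R(s)=p(s)=s$. Recursion (6) then defines $W_t$ on all of $[0,1]^n$. It is still affine in each entry, and

$$W_t(1,\bar u)=1+\beta W_{t+1}(s_{max},\tau\bar u),\tag{9a}$$

$$W_t(0,\bar u)=\beta W_{t+1}(\tau\bar u,s_0).\tag{9b}$$

Define $\sigma:[0,1]\to[0,1]$ by $\sigma y=s_0+(1-s_0)y$. Below, $\bar z$ is any vector in $[0,1]^{n-2}$ (empty if $n=2$).

**Lemma 2:** *For every $t\le T$, the following hold on $[0,1]^n$.*

*(a) $W_t$ is nondecreasing in each entry.*

*(b) $W_t(\dots,x,y,\dots)\ge W_t(\dots,y,x,\dots)$ for adjacent entries $x\ge y$.*

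*(c) If $y\le\tau y$, then*

$$W_t(x,y,\bar z)\ge\beta W_{t+1}(x,\tau\bar z,\sigma y).\tag{10}$$

To interpret (10), take $y=0$. Its right side is the value of first wasting a step on the second arm, which goes to the back in state $s_0$, while the first arm is held at $x$. The inequality says that this delay does not help.

*Proof:* We use backward induction on $t$. At $t=T$ all three claims are clear, since $W_T(x,\bar u)=x$ and $W_{T+1}=0$. Let $t<T$, and assume the claims at later times. Note that (a) also holds at time $T+1$.

*Claim (c).* Both sides of (10) are affine in $x$, so we need only check $x=1$ and $x=0$.

Let $x=1$. Since $\tau$ is affine and $\tau(1)\le1$,

$$\tau\sigma y=s_0\,\tau(1)+(1-s_0)\,\tau y\le\sigma\tau y.\tag{11}$$

Also $\tau y\le\tau(\tau y)$, so (c) at time $t+1$ applies to $\tau y$. Using it, and then (11) with (a) at time $t+2$, we get

$$\begin{aligned}W_t(1,y,\bar z)&=1+\beta W_{t+1}(s_{max},\tau y,\tau\bar z)\\&\ge1+\beta^2W_{t+2}(s_{max},\tau^2\bar z,\sigma\tau y)\\&\ge\beta+\beta^2W_{t+2}(s_{max},\tau^2\bar z,\tau\sigma y)=\beta W_{t+1}(1,\tau\bar z,\sigma y).\end{aligned}$$

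Let $x=0$. By (9b), $\tau y\ge y$ and (a) at time $t+1$, we have $W_t(0,y,\bar z)\ge\beta W_{t+1}(y,\tau\bar z,s_0)$. So it is enough to show that

$$W_{t+1}(y,\tau\bar z,s_0)\ge W_{t+1}(0,\tau\bar z,\sigma y)\qquad\text{for all }y\in[0,1].\tag{12}$$

Both sides are affine in $y$, and they are equal at $y=0$. At $y=1$, start from the list $(0,\tau\bar z,1)$ on the right. Move the $1$ to the front and the $0$ to the back, then raise that $0$ to $s_0$. This gives the list on the left, and by (b) and (a) at time $t+1$ no step lowers the value. Thus (c) holds at time $t$.

*Claims (a) and (b).* When the first entry is not involved, both follow at once from (6) and the induction hypothesis, because $\tau$ preserves order.

For the first entry, take any $y,y'\in[0,1]$. We apply in turn monotonicity in the second entry, (c) with second entry $0\le\tau(0)$, (a) at time $t+1$, and (9b):

$$\begin{aligned}W_t(1,y,\bar z)&\ge W_t(1,0,\bar z)\ge\beta W_{t+1}(1,\tau\bar z,s_0)\\&\ge\beta W_{t+1}(\tau y',\tau\bar z,s_0)=W_t(0,y',\bar z).\end{aligned}\tag{13}$$

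Taking $y'=y$ gives (a), as $W_t$ is affine in its first entry. Taking $y=0$ and $y'=1$ gives (b), because a function that is affine in each of its first two entries satisfies

$$W_t(x,y,\bar z)-W_t(y,x,\bar z)=(x-y)\,[\,W_t(1,0,\bar z)-W_t(0,1,\bar z)\,].\quad\blacksquare$$

We now finish the proof of the theorem. Any list can be sorted by repeatedly moving an entry ahead of a smaller neighbor, so Lemma 2(b) gives the inequality in (7).

For the equality, suppose that $V_{t+1}=W_{t+1}$ on sorted lists in $[s_0,s_{max}]^n$, as is true for $t=T$. Let $\bar s$ be such a list. For every $a$, both lists on the right of (4) are sorted, so comparing (4) with (6) gives $V_{a,t}(\bar s)=W_t(s_a,\bar s_{-a})$. By the inequality in (7), this is largest at $a=1$. Hence playing a highest arm is optimal at time $t$, and $V_t(\bar s)=W_t(\bar s)$. Backward induction completes the proof. $\blacksquare$

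*Remark:* The two-state model of [5] is the case $R(s)=p(s)=s$, $\tau(0)=s_0$, $\tau(1)=s_{max}$. There the lists reached in one step from $(1,0,\bar z)$ and $(0,1,\bar z)$ are rearrangements of each other, which is what the argument of [5] exploits. In general they are not, and (10) is what allows us to compare them. For this model with $\beta=1$, condition $(*)$ requires $b_\tau\le(\sqrt5-1)/2$, whereas the theorem above covers every positively correlated chain.

## V. Conclusion

For monotone affine restless bandits, optimality of the myopic policy follows from the delay inequality (10), which is verified at the two endpoints $x=0$ and $x=1$. This proves the theorem of [10] without its sensitivity bounds and shows that its hypothesis $(*)$ is unnecessary. Rewards are bounded and the policy does not depend on $T$, so letting $T\to\infty$ also gives optimality over the infinite horizon when $\beta<1$.

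The argument relies on affine dynamics and on a single play per step. We leave open whether an analogue of (10) holds when several arms are played at once.
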